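# Differentially Private Testing of Every Label-Invariant Property of Discrete Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample complexity of differentially private testing is known for a few properties of distributions, each through its own statistic and its own lower bound. We characterize it for every label-invariant property. For a fixed distance parameter, the characterization is tight up to polylogarithmic factors and a factor of two in the distance.

The answer is governed by the largest $m$ at which some member of the property and some far distribution look alike. This means that their probabilities above $1/m$ nearly agree, and that the power sums of their other probabilities agree up to sampling noise plus a slack. The slack is $1/\varepsilon$ under central privacy. It is $\sqrt m/\varepsilon$ under pan-privacy and, for fixed $\varepsilon$, under robust shuffle privacy.

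It follows that one private summary, consisting of polylogarithmically many numbers, is nearly optimal for all label-invariant properties at once. It also follows that privacy is equivalent to tolerance: the private complexity of each such property is determined by its non-private tolerant complexity.

## 1 Introduction

Distribution testing asks how many samples are needed to decide whether an unknown distribution has a given property or is far from having it. On large domains, the answer is often much smaller than the cost of learning the distribution. Many standard properties are *label-invariant*, meaning that they do not depend on the names of the symbols. Examples are uniformity, closeness of two distributions, and bounds on support size or entropy.

When the samples come from people, the test should also be differentially private [DMNS06]. Acharya, Sun and Zhang [ASZ18] determined the cost of this requirement for identity testing, and for closeness testing in the sparse regime. They privatized a statistic of low sensitivity for each problem, and proved lower bounds by constructing couplings. Much of the later work has likewise treated one property and one trust model at a time.

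The general question is to find, for a given property, the number of samples that a private test needs and a test that attains it. We answer this question for all label-invariant properties.

### 1.1 Results and Techniques

Let $\alpha$ be the distance parameter. In this overview, $\approx$ hides powers of $1/\alpha$, powers of the logarithm of the sample size, and constant-factor changes in $\alpha$. It hides no dependence on the domain size $k$.

Call $p$ and $q$ *confusable at scale $m$ with slack $r$* if they nearly agree outside a set $L$ of symbols of probability at most $1/m$, and for all $j\ge1$,
$$\Big|\sum_{x\in L}(mp_x)^j-\sum_{x\in L}(mq_x)^j\Big|\le\Big(\sum_{x\in L}(mp_x)^j+\sum_{x\in L}(mq_x)^j\Big)^{1/2}+r .$$

1. **Central privacy.** The sample complexity is $\approx m+1/\varepsilon$, where $m$ is the largest scale at which a member of the property and a far distribution are confusable with slack $1/\varepsilon$ (Theorem 1). This also covers properties of pairs of distributions, such as closeness. Taking $\varepsilon=1$ characterizes non-private testing.

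2. **Pan-privacy and robust shuffle privacy.** For properties of one distribution, the same rule with slack $\sqrt m/\varepsilon$ gives the pan-private complexity, up to an additive $1/\varepsilon^2$. For fixed $\varepsilon$ it also gives the robust shuffle complexity. The lower bounds allow approximate privacy. In particular, uniformity testing needs $\tilde\Omega(k^{2/3})$ samples in both models, a bound that [AJM20, BCJM21] proved under pure privacy.

3. **Privacy is equivalent to tolerance.** Let $S_{\rm tol}(\eta)$ be the non-private complexity when distributions $\eta$-close to the property must also be accepted. Theorem 2 shows that
$$S_{\rm central}\approx\min_\eta\Big\{S_{\rm tol}(\eta)+\frac1{\eta\varepsilon}\Big\},\qquad S_{\rm pan}+\frac1{\varepsilon^2}\approx\min_\eta\Big\{S_{\rm tol}(\eta)+\frac1{(\eta\varepsilon)^2}\Big\}.$$

4. **One summary for all properties.** The private part of our tester does not depend on the property. Any number of properties can therefore be tested from one release, without dividing the privacy budget (Corollary 3).

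Table 1 evaluates the rule on some examples.

| Property | Central privacy | Pan-privacy; robust shuffle for fixed $\varepsilon$ |
|---|---|---|
| Uniformity | $\sqrt{k/\varepsilon}+1/\varepsilon$ | $(k/\varepsilon)^{2/3}$ |
| Closeness | $k^{2/3}+\sqrt{k/\varepsilon}+1/\varepsilon$ | $(k/\varepsilon)^{2/3}$ |
| Relabeled $\ell$-step staircase | $(k^{2\ell-1}/\varepsilon)^{1/(2\ell)}+1/\varepsilon$ | $(k^{2\ell-1}/\varepsilon)^{2/(4\ell-1)}$ |

*Table 1. Sample complexity up to polylogarithmic factors, for small fixed $\alpha$ and fixed $\ell$. The last column assumes $\varepsilon\ge k^{-0.49}$. The first two central entries were known, as was the pan-private uniformity entry under pure privacy.*

For the upper bounds, we release noisy low-order fingerprints of the sample at every dyadic sample size. Any two distributions consistent with this release are confusable. Without a trusted curator, we compute the release from a sketch of randomly rotating phases.

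For the lower bounds, we cancel the slack in all power sums at once by adding a few random atoms to both distributions. A tolerant or centrally private tester cannot notice these atoms. The perturbation also preserves the mean of every probability, which lets us hide many more atoms from a pan-private tester.

The results have limits. They determine the dependence on $\alpha$ only up to a polynomial, so they do not recover the sharp dependence on $\alpha$ in [ASZ18]. The final decision searches over the property and need not be efficient. We do not treat local privacy.

### 1.2 Related Work

Private identity and closeness testing were studied in [CDK17, ADR18, ASZ18], and the dense regime of closeness was completed in [Zha21]. Independence was studied in [ADKR19]. The complexity of testing two simple hypotheses was characterized in [CKMSU19]. The generic reduction in [ADR18] makes any tester private at a multiplicative cost of $1/\varepsilon$. We know of no earlier characterization covering all label-invariant properties.

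The closest non-private work is Valiant's theory of symmetric properties [Val11]. We borrow its split into heavy and light symbols, its square-root condition on moments, and its use of Roos's Poisson approximation. Its canonical tester is nearly optimal under a continuity assumption that excludes ordinary uniformity and closeness testing. Unified estimators of symmetric functionals appear in [ADOS17], and private estimators in [AKSZ18]. Anonymized histograms can be released with error about $\sqrt n$ for fixed $\varepsilon$, both centrally [Sur19] and in the pan-private and shuffle models [GKKM22]. That error is too large for optimal central testing.

Canonne, Jain, Kamath and Li [CJKL22] found the tolerant complexity of identity and closeness. Like them and Wu and Yang [WY16], we use the duality between moment matching and polynomial inequalities. That privacy implies tolerance is the coupling argument of [ASZ18]. The converse is harder, because a private test withstands corruptions chosen after the sample is seen. The general reduction from such corruptions to oblivious ones in [BV25] loses a polynomial factor, and Gaussian mean testing exhibits a polynomial gap [CHLLN23].

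Pan-privacy is due to [DNPRY10], and robust shuffle privacy to [BCJM21]. Tracking information along the stream is the method of [AJM20, CU21]. Our sketch builds on the modular counters of [DNPRY10] and the noisy parities of [PS21].

### 1.3 Organization of the paper

Section 2 gives definitions, and Section 3 states the main theorems. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats tolerance, and Section 7 derives Table 1. The longer proofs are in the appendices.

## 2 Preliminaries

Fix an integer $h\ge1$. Unless stated otherwise, constants depend only on $h$. A sample is a pair in $[k]\times[h]$, consisting of a *symbol* and a *color*. A distribution $p$ is given by vectors $p_x\in\mathbb R_+^h$ for $x\in[k]$. The usual setting is $h=1$, and $h=2$ encodes a pair of distributions.

We write $|\cdot|$ for the $\ell_1$ norm, and $p(L)=\sum_{x\in L}|p_x|$. For $j\in\mathbb N^h$, the expressions $y^j$, $j!$ and $(v)_j$ denote products over colors of powers, factorials and falling factorials. Throughout, $\alpha,\varepsilon\in(0,1]$. For $b\ge1$,
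$$a\lesssim b\quad\text{means}\quad a\le b\,\big(C\log(2b)/\alpha\big)^C\text{ for a constant }C.$$
This relation is transitive. It also holds whenever $1\le a\le b\,(C\log(2a)/\alpha)^C$.

A *relabeling* is a permutation of $[k]$. A nonempty set $\mathcal P$ of distributions is a *label-invariant property* if it is closed under relabeling. A distribution is *$\alpha$-far* if its total variation distance from every member of $\mathcal P$ is at least $\alpha$.

**Definition 1.** A *tester* accepts each member of $\mathcal P$, and rejects each $\alpha$-far distribution, with probability at least $0.9$. It is *$\eta$-tolerant* if it also accepts, with probability at least $0.9$, each distribution within distance $\eta$ of a member.

**Definition 2.** An algorithm is *$(\varepsilon,\delta)$-DP* if $\Pr[\mathcal A(X)\in E]\le e^\varepsilon\Pr[\mathcal A(X')\in E]+\delta$ for all events $E$ and all inputs $X,X'$ differing in one sample. We consider three models.

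- **Central (`DP`).** The output is $(\varepsilon,0)$-DP. Allowing $\delta>0$ amounts to replacing $\varepsilon$ by $\varepsilon+\delta$ [ASZ18].
- **Pan-private (`PAN`).** The algorithm reads the samples in order. Its state $Z_i$ is a randomized function of $Z_{i-1}$ and the $i$th sample, and its output is a randomized function of the last state. For every $i$, the pair consisting of $Z_i$ and the output is $(\varepsilon,\delta)$-DP.
- **Robust shuffle (`SH`).** Each of $n$ users turns one sample into messages. The analyzer sees the public randomness and the multiset of all messages. For every set of at least $\lfloor n/2\rfloor$ users, their multiset of messages together with the public randomness is $(\varepsilon,\delta)$-DP.

The sample complexities are $S(\mathtt{DP},\alpha,\varepsilon)$, $S(\mathtt{PAN},\alpha,\varepsilon,\delta)$ and $S(\mathtt{SH},\alpha,\varepsilon,\delta)$. The non-private tolerant complexity is $S(\mathtt{TOL},\alpha,\eta)$.

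**Lemma 1.** For an $(\varepsilon,0)$-DP algorithm on $n$ samples, the acceptance probabilities under $p$ and $q$ differ by at most $\varepsilon n\,d_{TV}(p,q)$.

*Proof.* Changing one sample changes the acceptance probability by at most $1-e^{-\varepsilon}\le\varepsilon$. Couple the two samples coordinate by coordinate. ∎

Thus the majority of five runs of a private tester is $1/(10\varepsilon n)$-tolerant, and any nontrivial private test has $n\ge0.8/\varepsilon$. With $\varepsilon=1$, the conclusion of the lemma holds for non-private algorithms too.

**Lemma 2** ([Roo99]; see also [Val11]). Let $(N_x)$ be finitely many independent random vectors in $\mathbb N^h$. Let $F_v=\#\{x:N_x=v\}$ and $u_v=\mathbb EF_v$. The total variation distance between $(F_v)_{v\ne0}$ and independent Poisson variables with means $u_v$ is at most
$$8.8\sum_{v\neq0,\ u_v>0}\frac{\sum_x\Pr[N_x=v]^2}{u_v}\ \le\ 8.8\sum_{v\ne0}\max_x\Pr[N_x=v].$$

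The cited statement concerns finitely many values $v$. The form above follows by taking limits.

**Lemma 3.** Given reals $a_j$ for $|j|\le d$, there is a finitely supported signed measure $\sigma$ on $[0,1]^h$ with $\int y^j\,d\sigma=a_j$ for all $|j|\le d$, and total variation norm $\|\sigma\|\le\sum_j|a_j|(2d^2)^{|j|}/j!$.

*Proof.* On polynomials of degree at most $d$, the Markov brothers' inequality says that a partial derivative increases the supremum norm on $[0,1]^h$ by a factor of at most $2d^2$. So the functional $f\mapsto\sum_ja_j\,\partial^jf(0)/j!$ has at most the stated norm. The dual unit ball of this finite-dimensional space is the convex hull of the signed point evaluations. ∎

## 3 Label-Invariant Testing

For a scale $m$ and a set $L\subseteq[k]$, write $A_j(p,L)=\sum_{x\in L}(mp_x)^j$.

**Definition 3.** Distributions $p,q$ are *$(m,r,\alpha)$-confusable* if some $L\subseteq[k]$ satisfies:

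- (C1) $|p_x|,|q_x|\le1/m$ for all $x\in L$;
- (C2) $\sum_{x\notin L}|p_x-q_x|\le\alpha/4$;
- (C3) $|A_j(p,L)-A_j(q,L)|\le\sqrt{A_j(p,L)+A_j(q,L)}+r$ for all $j\ne0$.

Multiplying (C3) by $t^{-|j|}$ gives, for $t\ge1$,
$$(m,r,\alpha)\text{-confusable}\ \Longrightarrow\ (m/t,\,r/t,\,\alpha)\text{-confusable}.\tag{1}$$

If in addition $d_{TV}(p,q)\ge\alpha$, then (C2) gives $p(L)+q(L)\ge7\alpha/4$ and $|p(L)-q(L)|\le\alpha/4$. Hence
$$p(L),\,q(L)\ge\frac{3\alpha}4,\qquad\frac34\le\frac{p(L)}{q(L)}\le\frac43,\qquad m\le\frac{2k}\alpha.\tag{2}$$

**Definition 4.** Let $D(\alpha,r)$ be the supremum of the $m\ge1$ for which some $\alpha$-far $p$ and some $q\in\mathcal P$ are $(m,r,\alpha)$-confusable. Define $D^*(\alpha,\varepsilon)$ in the same way with slack $r=\sqrt m/\varepsilon$. An empty supremum is taken to be $1$.

**Theorem 1.** Let $\mathcal P$ be label-invariant, let $\alpha\le1/2$, and suppose that some distribution is $\alpha$-far.

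1. In the central model,
$$D(2\alpha,1/\varepsilon)+1/\varepsilon\ \lesssim\ S(\mathtt{DP},\alpha,\varepsilon)\ \lesssim\ D(\alpha,1/\varepsilon)+1/\varepsilon.$$
2. For every $\delta>0$,
$$S(\mathtt{PAN},\alpha,\varepsilon,0)\lesssim D^*(\alpha,\varepsilon)+\varepsilon^{-2},\qquad S(\mathtt{SH},\alpha,\varepsilon,\delta)\lesssim\varepsilon^{-8}\big(D^*(\alpha,\varepsilon)+\varepsilon^{-2}\big).$$
3. If $h=1$ and $\delta\le1/(k\log 2k)$, then
$$D^*(2\alpha,\varepsilon)\ \lesssim\ \min\{S(\mathtt{PAN},\alpha,\varepsilon,\delta),\,S(\mathtt{SH},\alpha,\varepsilon,\delta)\}+\varepsilon^{-2}.$$

For $i\in\{1,2\}$, let
$$R_i(\alpha,\varepsilon)=\inf_{0<\eta<\alpha}\big\{S(\mathtt{TOL},\alpha,\eta)+(\eta\varepsilon)^{-i}\big\}.$$

**Theorem 2.** Under the assumptions of Theorem 1,
$$R_1(\alpha,\varepsilon)\lesssim S(\mathtt{DP},\alpha,\varepsilon)\lesssim R_1(\alpha/2,\varepsilon).$$
If $h=1$, then also
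$$R_2(2\alpha,\varepsilon)\lesssim S(\mathtt{PAN},\alpha,\varepsilon,0)+\varepsilon^{-2}\lesssim R_2(\alpha/2,\varepsilon).$$

**Corollary 3.** For every $n\ge1/\varepsilon$ there is an $(\varepsilon,0)$-DP algorithm that uses $\lesssim n$ samples and outputs at most $(C\log(2n)/\alpha)^C$ numbers, with the following guarantee. With probability at least $0.9$, the output determines a correct answer at distance $\alpha$ simultaneously for all label-invariant properties with $S(\mathtt{DP},\alpha/2,\varepsilon)\le n$.

## 4 Label-Invariant Testing – Upper Bounds

Fix $m\ge1$. Choose a large constant $C_0$, and then a large constant $C_1$. Set
$$\gamma=\alpha/800,\qquad T=\lceil C_1\alpha^{-2}\log(2m/\alpha)\rceil,\qquad M=\lceil C_0Tm\rceil,$$
$$I=\lceil\log_2(M/T)\rceil,\qquad s_i=M/2^i,\qquad J=1+\lceil\log_2m\rceil,\qquad W=(4T+1)^h.$$
Note that $J\le T$. We write $\Gamma$ for factors of the form $(C\log(2m)/\alpha)^C$. The quantities $T$, $I$ and $W$ are bounded by such factors.

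> **Algorithm 1.** The input is $I+1$ blocks of $2M$ samples each, and an error bound $\rho\ge1$.
>
> 1. For each *level* $i=0,\dots,I$, draw $M_i\sim\mathrm{Poi}(M)$. Assign each of the first $\min(M_i,2M)$ samples of block $i$ to one of $2^i$ *batches*, uniformly at random. Let $N^i_{b,x}\in\mathbb N^h$ count the occurrences of symbol $x$ in batch $b$, by color.
> 2. For all $i$ and all $|v|\le4T$, privately release an estimate $\hat F^i_v$ of the *fingerprint* $F^i_v=\#\{(b,x):N^i_{b,x}=v\}$.
> 3. Accept if some array of counts that is *typical* for some $q\in\mathcal P$ has all these fingerprints within $\rho$ of the estimates. Otherwise reject.

Truncation at $2M$ occurs with probability at most $0.01$. Without it, the counts are independent Poisson vectors with means $s_ip_x$.

It remains to define typicality. Write $N_x$ for the counts at level $0$, and let
$$L=\{x:|N_x|\le T\},\qquad Y_j=\sum_x(m/M)^{|j|}\,(N_x)_j\,\mathbf 1\{|N_x|\le T+|j|\}.$$
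An array is *typical for $p$* if:

- (T1) $|N^i_{b,x}-s_ip_x|\le\gamma\max(s_i|p_x|,T)$ for all $i,b,x$;
- (T2) $|Y_j-A_j(p,L)|\le\frac14\big(\sqrt{A_j(p,L)}+1\big)$ for $1\le|j|\le J$.

**Lemma 4.** The Poisson counts drawn from $p$ are typical for $p$ with probability at least $0.98$.

The proof is in Appendix A. The next lemma shows that the release determines $p$ up to confusability.

**Lemma 5.** Suppose $m\ge32\rho W(I+1)/\alpha$. If an array typical for $p$ and an array typical for $q$ have all their fingerprints with $|v|\le4T$ within $2\rho$ of each other, then $p$ and some relabeling of $q$ are $(m,6\rho W,\alpha)$-confusable.

*Proof.* Let $L,L'$ be the light sets of the two arrays, and let $H,H'$ be their complements. Put $\tau_i=T/s_i$. By (T1), symbols in $L$ have $|p_x|\le\tau_1\le1/(2m)$, and symbols in $H$ have $|p_x|\ge\tau_0/2$. The same holds for $q$.

Since $|L|=\sum_{|v|\le T}F^0_v$, the sizes of $L$ and $L'$ differ by at most $2\rho W$. Move at most $2\rho W$ symbols out of the larger light set to equalize them. Call the resulting sets $\tilde L,\tilde L',\tilde H,\tilde H'$. Condition (C1) holds for any relabeling that matches $\tilde L'$ with $\tilde L$.

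*Condition (C3).* For $|j|\le J$, the statistic $Y_j$ is a combination of at most $W$ fingerprints with coefficients in $[0,1]$. Its two values therefore differ by at most $2\rho W$. The moved symbols change a power sum by at most $2\rho W$. Writing $A=A_j(p,\tilde L)$ and $A'=A_j(q,\tilde L')$, we get from (T2) that
$$|A-A'|\le\tfrac14\big(\sqrt{A+2\rho W}+\sqrt{A'+2\rho W}+2\big)+4\rho W\le\sqrt{A+A'}+6\rho W.$$
For $|j|>J$, both power sums are at most $m2^{1-|j|}\le1$.

*Condition (C2).* By Kantorovich duality, the cheapest bijection between $\tilde H$ and $\tilde H'$ has $\ell_1$ cost
$$\sup_f\Big\{\sum_{x\in\tilde H}f(p_x)-\sum_{x\in\tilde H'}f(q_x)\Big\},$$
where $f$ ranges over $1$-Lipschitz functions with $f(0)=0$. Fix such an $f$. The moved symbols contribute at most $2\rho W/m$.

We split $f$ by scale. Let $\psi_0$ equal $1$ on $[0,\tau_1]$, fall linearly to $0$ at $\tau_2$, and vanish afterwards. For $i\ge1$, let $\psi_i$ be the tent function on $[\tau_i,4\tau_i]$ with value $1$ at $2\tau_i$. Then $\sum_{i\le I}\psi_i=1$ on $[0,1]$. Each function $f_i(y)=f(y)\psi_i(|y|)$ is $5$-Lipschitz and bounded by $4\tau_i$. For $i\ge1$, we have $f_i(p_x)=0$ on $L$.

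Now let $i\ge1$ and $x$ be arbitrary, or let $i=0$ and $x\in H$. By (T1), both $f_i(p_x)$ and $f_i(N^i_{b,x}/s_i)$ vanish unless $\tau_i/2\le|p_x|\le8\tau_i$. In that range they differ by at most $10\gamma|p_x|$. Each $x$ lies in at most five such ranges. Averaging over batches and summing over levels gives
$$\Big|\sum_{x\in H}f(p_x)-\sum_{i=0}^I2^{-i}\sum_{T<|v|\le4T}f_i(v/s_i)F^i_v\Big|\le50\gamma.$$
The same holds for $q$. Every fingerprint here has a coefficient of absolute value at most $4T/M\le1/m$. The cheapest bijection therefore costs at most $100\gamma+4\rho W(I+1)/m\le\alpha/4$. Extend it to a relabeling. ∎

**Lemma 6.** Step 2 can be implemented so that, with probability at least $0.95$, all errors are at most $\rho$, where

- (a) $\rho=\Gamma/\varepsilon$ in the central model;
- (b) $\rho=\Gamma\sqrt m/\varepsilon$ under pure pan-privacy, provided $\rho\le m$;
- (c) $\rho=\Gamma\sqrt m/\varepsilon^5$ in the robust shuffle model with any $\delta>0$, provided $\rho\le m$.

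For (a), changing one sample changes the vector of fingerprints by at most $4$ in $\ell_1$. It suffices to add Laplace noise of scale $4/\varepsilon$ to each entry. Parts (b) and (c) are proved in Appendix B.

*Proof of the upper bounds in Theorem 1.* With probability at least $0.9$, the true array is typical and all errors are at most $\rho$. This event does not depend on $\mathcal P$. On it, a member of $\mathcal P$ is accepted. Under the hypothesis of Lemma 5, an $\alpha$-far distribution is accepted only if it is $(m,6\rho W,\alpha)$-confusable with a member of $\mathcal P$. We choose $m$ to rule this out.

In the central model, $6\rho W\le\Gamma/\varepsilon$. Applying (1) with $t=\Gamma$ shows that confusability would force $m\le\Gamma D(\alpha,1/\varepsilon)$. The hypothesis of Lemma 5 has the form $m\ge\Gamma/\varepsilon$. So some $m\lesssim D(\alpha,1/\varepsilon)+1/\varepsilon$ works.

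Under pan-privacy, $6\rho W\le\Gamma\sqrt m/\varepsilon$. Applying (1) with $t=\Gamma^2$ shows that confusability would force $m\le\Gamma^2D^*(\alpha,\varepsilon)$. The hypotheses of Lemmas 5 and 6 have the form $m\ge\Gamma/\varepsilon^2$. In the shuffle model, use $t=\Gamma^2\varepsilon^{-8}$ and $m\ge\Gamma\varepsilon^{-10}$.

In each case the number of samples is $2M(I+1)\lesssim m$. ∎

## 5 Label-Invariant Testing – Lower Bounds

A single confusable pair is already hard to test.

**Theorem 4.** Let $p,q$ be $(m,r,\alpha)$-confusable, with $m,r\ge1$ and $d_{TV}(p,q)\ge\alpha$. Consider an algorithm on $n$ samples that accepts every relabeling of $q$, and rejects every distribution within $\alpha/2$ of a relabeling of $p$, each with probability at least $0.9$.

1. If it also accepts, with probability at least $0.9$, everything within $\eta\le1$ of a relabeling of $q$, then $m\lesssim n+r/\eta$.
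2. If it is $(\varepsilon,0)$-DP, then $m\lesssim n+r\varepsilon n$.
3. If $h=1$ and it is pan-private or robustly shuffle private with $\delta\le1/(k\log2k)$, then $m\lesssim n+r+r\varepsilon\sqrt n$.

### 5.1 The two priors

Let $L$ witness confusability. For a large constant $C_2$, put
$$d=\lceil C_2\log2m\rceil,\qquad t=C_2d^2,\qquad s=m/t,\qquad\theta=\frac{2hr}{\alpha s}.$$
We assume $\theta\le c\alpha$ for a small constant $c$. Otherwise $m\lesssim r$, and Theorem 4 follows at once, using $\varepsilon n\ge0.8$ in part 2. The assumption gives $r\le m$ and $s\ge2/c$.

By (C3), we can write
$$A_j(p,L)-A_j(q,L)=e_j+g_j,\qquad|e_j|\le r,\qquad|g_j|\le\sqrt{A_j(p,L)+A_j(q,L)}.$$
Apply Lemma 3 with $a_0=0$ and $a_j=(1-\theta)e_jt^{-|j|}$. We obtain $\sigma=\sigma^+-\sigma^-$ with $\|\sigma\|\le r(e^{2hd^2/t}-1)\le r$.

By (2), $\theta s\,q(L)\ge hr$. We can therefore add the same nonnegative point mass at $(1,0,\dots,0)$ to $\sigma^+$ and to $\sigma^-$, obtaining positive measures $\sigma_q$ and $\sigma_p$ with
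$$\sigma_q-\sigma_p=\sigma,\qquad\int|y|\,d\sigma_q=\theta s\,q(L),\qquad\int|y|\,d\sigma_p\le2\theta s.\tag{3}$$
Both have total mass at most $2\theta s\,q(L)\le3\theta s\min\{p(L),q(L)\}$.

Define a random vector $\tilde q$ by setting $\tilde q_x=q_x$ outside $L$ and, independently for $x\in L$,
$$\tilde q_x=\begin{cases}q_x&\text{with probability }1-\theta,\\ y/s&\text{with probability }\sigma_q(\{y\})\,|q_x|/q(L),\text{ for each atom }y,\\0&\text{otherwise.}\end{cases}$$
The middle case has total probability at most $3\theta/t\le\theta$, so this is well defined. Define $\tilde p$ on $L$ in the same way from $p$ and $\sigma_p$. Outside $L$, set $\tilde p_x=q_x$.

Finally, normalize by putting
$$\bar q=u+(1-|u|)\,q,\qquad u=\frac{\tilde q}{\max(|\tilde q|,1/2)}.$$
Obtain $\bar p$ from $\tilde p$ by the same map. When $|\tilde q|\ge1/2$, this is simply $\bar q=\tilde q/|\tilde q|$.

By (3), $\mathbb E|\tilde q-q|\le2\theta$ and $\mathbb E\sum_{x\in L}|\tilde p_x-p_x|\le3\theta$. Also $d_{TV}(a,b/|b|)\le|a-b|$ for any distribution $a$ and nonzero $b\ge0$. Markov's inequality and (C2) now give
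$$\Pr[d_{TV}(\bar q,q)\le200\theta]\ge0.99,\qquad\Pr[d_{TV}(\bar p,p)\le\alpha/2]\ge0.99.\tag{4}$$

**Lemma 7.** Let $\pi$ be an independent uniform relabeling, and let $n\le s/4$. The laws of $n$ samples from $\pi\bar p$ and of $n$ samples from $\pi\bar q$ are within total variation distance $0.1$.

The proof is in Appendix C. For $h=1$, (3) also gives
$$\mathbb E\tilde q_x=q_x,\qquad\mathbb E|\tilde q_x-q_x|\le2\theta q_x,\qquad|\tilde q_x-q_x|\le1/s.\tag{5}$$
Because the means are preserved, a private state says very little about the next sample.

**Lemma 8.** Let $h=1$, and let $Z$ be the output of an $(\varepsilon,\delta)$-DP algorithm on at most $s/4$ samples from $\bar q$. Then
$$\mathbb E\,\mathrm{KL}\big(\mathbb E[\bar q\mid Z]\,\big\|\,q\big)=O\big(\varepsilon^2\theta^2+\theta/s+\delta\log2k\big).$$

The proof is in Appendix D.

### 5.2 Proof of Theorem 4

If $n>s/4$, then $m\lesssim n$. So assume $n\le s/4$. By (4), the algorithm accepts $\pi\bar p$ with probability at most $0.11$. By Lemma 7,
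$$\Pr[\text{the algorithm accepts }\pi\bar q]\le0.21.\tag{6}$$

For part 1, (4) and (6) force $\eta<200\theta$, which gives $m\lesssim r/\eta$. Part 2 follows by applying part 1 to the majority of five runs, with $\eta=1/(10\varepsilon n)$ from Lemma 1.

For part 3, fix $\pi$ and omit it from the notation. Consider a sequence of at most $n$ steps, in which $Z_i$ is a randomized function of $Z_{i-1}$ and a new sample. Compare two experiments in which $Z_0$ has the same law. The new samples come from $\bar q$ in the first and from $q$ in the second. By the chain rule and data processing, the divergence between the final states is at most
$$\sum_i\mathbb E\,\mathrm{KL}\big(\mathbb E[\bar q\mid Z_{i-1}]\,\big\|\,q\big),$$
with expectations taken in the first experiment. If every $Z_i$ is a private function of at most $n$ samples from $\bar q$, Lemma 8 bounds this by
$$O\big(n\varepsilon^2\theta^2+\theta+n\delta\log2k\big).\tag{7}$$
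This applies directly to a pan-private algorithm.

For a shuffle protocol, divide the users into two halves and change their input distributions in two stages:
$$(q,q)\ \longrightarrow\ (q,\bar q)\ \longrightarrow\ (\bar q,\bar q).$$
In each stage, let $Z_0$ consist of the public randomness and the messages of the unchanged half. Add the messages of the other users one user at a time. Robustness makes every $Z_i$ private, so (7) bounds each stage.

If (7) is below a small constant, Pinsker's inequality shows that $\pi\bar q$ is accepted with probability at least $0.8$. This contradicts (6). Hence either $n\varepsilon^2\theta^2=\Omega(1)$, which gives $m\lesssim r\varepsilon\sqrt n$, or $n=\Omega(k)$, which gives $m\lesssim n$ by (2). ∎

*Proof of the lower bounds in Theorem 1.* Apply Theorem 4 with $2\alpha$ in place of $\alpha$. With $r=1/\varepsilon$, part 2 gives $m\lesssim n$, and Lemma 1 gives $1/\varepsilon=O(n)$. With $r=\sqrt m/\varepsilon$, part 3 gives $m\lesssim n+\sqrt m/\varepsilon+\sqrt{mn}$, and hence $m\lesssim n+\varepsilon^{-2}$. ∎

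*Proof of Corollary 3.* By the lower bound, every property in question has $D(\alpha,1/\varepsilon)+1/\varepsilon\lesssim n$. One value of $m$ therefore serves all of them. Steps 1 and 2 of Algorithm 1, and the event on which it succeeds, do not depend on the property. ∎

## 6 Privacy and Tolerance

*Proof of Theorem 2.* Suppose an $\alpha$-far distribution and a member of $\mathcal P$ are $(m,r,\alpha)$-confusable. Part 1 of Theorem 4 gives
$$m\lesssim S(\mathtt{TOL},\alpha/2,\eta)+r/\eta.$$
Taking $r=1/\varepsilon$ and $r=\sqrt m/\varepsilon$ yields
$$D(\alpha,1/\varepsilon)+1/\varepsilon\lesssim R_1(\alpha/2,\varepsilon),\qquad D^*(\alpha,\varepsilon)+\varepsilon^{-2}\lesssim R_2(\alpha/2,\varepsilon).$$
Both upper bounds now follow from Theorem 1.

For the central lower bound, let $n=S(\mathtt{DP},\alpha,\varepsilon)$ and $\eta=\min\{\alpha/2,1/(10\varepsilon n)\}$. Lemma 1 gives $S(\mathtt{TOL},\alpha,\eta)\le5n$ and $1/(\eta\varepsilon)=O(n/\alpha)$.

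For the pan-private lower bound, let $m=2D^*(2\alpha,\varepsilon)+\varepsilon^{-2}$ and $r=\sqrt m/\varepsilon$. Then $r\le m$, and $D(2\alpha,r)\le m$ by (1). Section 4 gives a $(1/r,0)$-DP tester at distance $2\alpha$ with $n\lesssim m$ samples. We may take $n\ge m/\alpha$.

By Lemma 1, $5n$ samples suffice for tolerance $\eta=r/(10n)<\alpha$. Moreover, $(\eta\varepsilon)^{-2}=100n^2/m\lesssim m$. Thus $R_2(2\alpha,\varepsilon)\lesssim m$, and part 3 of Theorem 1 completes the proof. ∎

## 7 Uniformity, Staircases and Closeness

In this section $\alpha$ is a small constant, $k$ is large, and $r\ge1$. Constants may also depend on $\alpha$ and $\ell$.

**Staircases.** Let $\ell$ divide $k$, and put $a_i=2i/(\ell+1)$ for $i\in[\ell]$. Let $\mathcal P$ consist of the distributions that take each value $a_i/k$ on exactly $k/\ell$ symbols. The case $\ell=1$ is uniformity. We claim that
$$D(\alpha,r)=\Theta\big(\min\{k,\ (rk^{2\ell-1})^{1/(2\ell)}\}\big).$$

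For the upper bound, by (1) and (2) it suffices to rule out confusable pairs with $m\le k$ and $m^{2\ell}/k^{2\ell-1}\ge Kr$, for a large constant $K$. For such a pair, (C3) gives
$$\frac1k\sum_{x\in L}\big(f(kp_x)-f(kq_x)\big)=O(K^{-1/2})$$
for each fixed polynomial $f$ of degree at most $2\ell$.

Take $f_0(u)=\prod_i(u-a_i)^2$. By Cauchy–Schwarz, rounding each $p_x$ with $x\in L$ to the nearest $a_i/k$ costs $O(K^{-1/4})$ in $\ell_1$. Next take the Lagrange basis polynomials of the nodes $a_i$. Rounding $u$ changes each of them by $O(\sqrt{f_0(u)})$. So the rounded multiplicities on $L$ agree with those of $q$ up to $O(kK^{-1/4})$. Together with (C2), this shows that $p$ is not $\alpha$-far.

For the lower bound, map the weights and locations of $\ell$ atoms to their moments of orders $0,\dots,2\ell-1$. By Hermite interpolation, the Jacobian is invertible at the uniform measure on $\{a_i\}$. Hence some measure with the same moments has $\ell$ nearby atoms and a small constant mass at $0$.

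Realize this measure as the values $kp_x$, rounding the nonzero multiplicities down and putting the leftover mass $O(1/k)$ on one further symbol. Then $p$ is $\Omega(1)$-far. Take $L=[k]$ and $m\le ck$. The power sums differ by at most $1$ for $j<2\ell$, and by at most $k(Cm/k)^{2\ell}$ for $j\ge2\ell$. This proves the claim.

**Closeness.** Let $h=2$ and $\mathcal P=\{q:q_{x,1}=q_{x,2}\text{ for all }x\}$. Then
$$D(\alpha,r)=\Theta\big(\min\{k,\ k^{2/3}+\sqrt{kr}\}\big).$$
Indeed, for a confusable pair, (C2) gives $\sum_{x\in L}|p_{x,1}-p_{x,2}|\ge\alpha$. All power sums are at most $m$, so (C3) with $|j|=2$ gives
$$\frac{m^2\alpha^2}k\le m^2\sum_{x\in L}(p_{x,1}-p_{x,2})^2\le4(\sqrt{2m}+r).$$

Conversely, take $m\le k/2$ even and, leaving up to three symbols unused, assume that $4$ divides $k$. Give both distributions $m/2$ symbols with vector $(\frac1{2m},\frac1{2m})$. On $k/2$ further symbols, let $q_x=(\frac1{2k},\frac1{2k})$, and let $p_x$ equal $(\frac1k,0)$ and $(0,\frac1k)$ equally often. Then $p$ is $1/4$-far, and (C3) holds with $L=[k]$ whenever $m^2/k\le\sqrt m+r$.

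Substituting $r=1/\varepsilon$ and $r=\sqrt m/\varepsilon$ gives Table 1. The pan-private and shuffle lower bounds for closeness follow from those for uniformity, by generating the second color from the uniform distribution.

## References

[ADKR19] M. Aliakbarpour, I. Diakonikolas, D. Kane, R. Rubinfeld. Private testing of distributions via sample permutations. NeurIPS 2019.

[ADOS17] J. Acharya, H. Das, A. Orlitsky, A. T. Suresh. A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. ICML 2017.

[ADR18] M. Aliakbarpour, I. Diakonikolas, R. Rubinfeld. Differentially private identity and closeness testing of discrete distributions. arXiv:1707.05497; ICML 2018.

[AJM20] K. Amin, M. Joseph, J. Mao. Pan-private uniformity testing. COLT 2020.

[AKSZ18] J. Acharya, G. Kamath, Z. Sun, H. Zhang. INSPECTRE: Privately estimating the unseen. ICML 2018.

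[ASZ18] J. Acharya, Z. Sun, H. Zhang. Differentially private testing of identity and closeness of discrete distributions. arXiv:1707.05128; NeurIPS 2018.

[BCJM21] V. Balcer, A. Cheu, M. Joseph, J. Mao. Connecting robust shuffle privacy and pan-privacy. SODA 2021.

[BV25] G. Blanc, G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548; STOC 2025.

[CDK17] B. Cai, C. Daskalakis, G. Kamath. Priv'IT: Private and sample efficient identity testing. ICML 2017.

[CHLLN23] C. Canonne, S. Hopkins, J. Li, A. Liu, S. Narayanan. The full landscape of robust mean testing. FOCS 2023.

[CJKL22] C. Canonne, A. Jain, G. Kamath, J. Li. The price of tolerance in distribution testing. COLT 2022.

[CKMSU19] C. Canonne, G. Kamath, A. McMillan, A. Smith, J. Ullman. The structure of optimal private tests for simple hypotheses. STOC 2019.

[CU21] A. Cheu, J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC 2021.

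[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[DNPRY10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum, S. Yekhanin. Pan-private streaming algorithms. ICS 2010.

[GKKM22] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi. Anonymized histograms in intermediate privacy models. NeurIPS 2022.

[IKOS06] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Cryptography from anonymity. FOCS 2006.

[PS21] R. Pagh, N. M. Stausholm. Efficient differentially private $F_0$ linear sketching. ICDT 2021.

[Roo99] B. Roos. On the rate of multivariate Poisson convergence. J. Multivariate Analysis 69, 1999.

[Sur19] A. T. Suresh. Differentially private anonymized histograms. NeurIPS 2019.

[Val11] P. Valiant. Testing symmetric properties of distributions. SIAM J. Computing 40, 2011.

[WY16] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Information Theory 62, 2016.

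[Zha21] H. Zhang. Statistical inference in the differential privacy model. PhD thesis, arXiv:2108.05000, 2021.

## Appendix A. Proof of Lemma 4

Fix $(i,b,x)$ and let $\mu=s_i|p_x|$. These means sum to $(I+1)M$, so at most $(I+1)M$ of them exceed $1$. For those, apply the bound
$$\Pr[|\mathrm{Poi}(\lambda)-\lambda|\ge z]\le2e^{-z^2/(2(\lambda+z))}$$
to each color, with $z=\gamma\max(\mu,T)/h$. It shows that (T1) fails at $(i,b,x)$ with probability at most $2h\,e^{-\gamma^2T/(4h^2)}$.

If $\mu\le1$, failure requires a count of at least $g=\lfloor\gamma T\rfloor-1$. This has probability at most $\mu^g/g!\le\mu/g!$. For large $C_1$, the total failure probability of (T1) is at most $0.01$.

Under (T1), symbols with $M|p_x|>3T$ have $|N_x|>2T$. They contribute to neither $Y_j$ nor $A_j(p,L)$. So restrict both sums to the fixed set $G=\{x:M|p_x|\le3T\}$.

The Poisson identity $\mathbb E[(N_x)_jf(N_x)]=(Mp_x)^j\,\mathbb Ef(N_x+j)$ shows that the two restricted sums have the same mean,
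$$\bar A_j=\sum_{x\in G}(mp_x)^j\Pr[|N_x|\le T].$$
Each is a sum of independent terms in $[0,(3/C_0)^{|j|}]$, and so has variance at most $(3/C_0)^{|j|}\bar A_j$. By Chebyshev's inequality, both are within $\sqrt{\bar A_j}/20$ of $\bar A_j$ for all $1\le|j|\le J$, except with probability
$$800\sum_{j\ne0}(3/C_0)^{|j|}\le0.01.$$
In that case $\sqrt{\bar A_j}\le\sqrt{A_j(p,L)}+1/20$, and (T2) follows. ∎

## Appendix B. Proof of Lemma 6(b) and (c)

Each sample belongs to one level, so we treat the levels separately. Fix a level and condition on the data and the batch assignments. Let $\mathcal Z$ be the set of pairs $z=(b,x)$, and let $N_z$ be their counts. At most $2M$ counts are nonzero.

**The sketch.** Put $B=16M$ and $Q=2M+1$. Hash $\mathcal Z$ into $B$ buckets by a uniformly random function. For each bucket $\beta$ and color $a$, choose an independent uniform $Q$th root of unity $\omega_{\beta,a}$. All these choices may be public.

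Bucket $\beta$ stores a $Q$th root of unity $\zeta_\beta$. The initial values are independent, and equal $\zeta$ with probability $(1+\frac\varepsilon5\operatorname{Re}\zeta)/Q$. Their mean is $\kappa=\varepsilon/10$. A sample of color $a$ hashed to $\beta$ multiplies $\zeta_\beta$ by $\omega_{\beta,a}$. At the end, for $|v|\le4T$, output
$$\hat\mu_v=\frac1{\kappa B}\sum_\beta\operatorname{Re}\big(\zeta_\beta\,\omega_\beta^{-v}\big)+\mathrm{Lap}\Big(\frac{4W}{\kappa\varepsilon B}\Big).$$

**Pan-privacy.** Changing a sample affects at most two buckets. Suppose the sample precedes the observed state. Then the probability of each state changes by a factor of at most $\big(\frac{1+\varepsilon/5}{1-\varepsilon/5}\big)^2\le e^\varepsilon$, and the rest of the computation is post-processing.

Suppose instead that it follows the observed state. Then that state has the same law on both inputs. Given the state, the output before noise has $\ell_1$ sensitivity at most $4W/(\kappa B)$, so the Laplace noise suffices.

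**Estimating the bucket counts.** Let $n_\beta\in\mathbb N^h$ be the count vector of bucket $\beta$, and let $\mu_v=\Pr[n_1=v]$. The coordinates of $n_\beta-v$ are smaller than $Q$ in absolute value. So, given the hash function, $\zeta_\beta\omega_\beta^{-v}$ has mean $\kappa\mathbf 1\{n_\beta=v\}$. Thus $\mathbb E\hat\mu_v=\mu_v$.

Given the hash function, the buckets are independent and contribute variance at most $1/(\kappa^2B)$. The conditional mean depends on at most $2M$ hash values, each of which changes it by at most $2/B$. By the Efron–Stein inequality, its variance is at most $1/B$. The condition $\rho\le m$ gives $B\ge\varepsilon^{-2}$. Including the Laplace noise, we get
$$\mathbb E|\hat\mu-\mu|=O\big(W^2/(\kappa\sqrt B)\big).\tag{8}$$

**Removing the hash collisions.** Work with polynomials in $X_1,\dots,X_h$, discarding monomials of total degree above $4T$. The $\ell_1$ norm of the coefficients is submultiplicative. Identifying $\mu$ with $\sum_v\mu_vX^v$, we have
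$$\mu=\prod_{z\in\mathcal Z}\Big(1+\frac{X^{N_z}-1}B\Big),\qquad|\mu-1|\le e^{4M/B}-1<0.3.$$
Define the logarithm by its power series. It is additive on this product, since the series converge absolutely. On $|w|\le1/2$, the map $w\mapsto\log(1+w)$ is $2$-Lipschitz and satisfies $|\log(1+w)-w|\le|w|^2$. Therefore
$$\Big|B\log\mu+|\mathcal Z|-\sum_vF_vX^v\Big|\le B\cdot2M\cdot(2/B)^2\le1.$$
Let $\hat F$ be the coefficient vector of $B\log\hat\mu+|\mathcal Z|$, or $0$ if $|\hat\mu-1|>1/2$. Its error is at most $1+2B|\hat\mu-\mu|$ whenever $|\hat\mu-\mu|\le0.2$.

By (8), Markov's inequality and a union bound over levels, with probability at least $0.95$ we have $1+2B|\hat\mu-\mu|\le\Gamma\sqrt m/\kappa$ at every level. If this bound is at most $m$, then $|\hat\mu-\mu|\le0.2$ as required. This proves (b).

**The shuffle model.** Drop the Laplace noise, and let the $n=2M(I+1)$ users generate the initial phases jointly. Each user multiplies each bucket by $e^{2\pi\mathrm i(U-U')/Q}$. Here $U,U'$ are fresh independent $\mathrm{Poi}(\nu/n)$ variables, and $\nu=Q^2\log(20/\varepsilon)/8$.

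The noise of $n'$ users has $j$th Fourier coefficient $\exp(-4\nu\frac{n'}n\sin^2\frac{\pi j}Q)$. For $n'\ge n/2$ and $|j|<Q/2$, this is at most $(\varepsilon/20)^{j^2}$. Every phase then has probability in $[(1-\varepsilon/5)/Q,\,(1+\varepsilon/5)/Q]$. As before, the product of these users' contributions is $(\varepsilon,0)$-DP. With all users present, the mean phase is $\kappa\ge(\varepsilon/20)^5$, and the accuracy analysis applies with this $\kappa$.

It remains to reveal only the product. We use the following theorem of [IKOS06]. Suppose each user splits an element of a finite abelian group into sufficiently many uniformly random shares. Then the shuffled shares are within any prescribed total variation distance of a law that depends only on the product of the inputs. Taking this distance to be $\delta/4$, for every set of at least $n/2$ users, proves (c). ∎

## Appendix C. Proof of Lemma 7

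First draw independent Poisson counts with means $s\tilde p_x$, or with means $s\tilde q_x$. Outside $L$, the counts have the same law in both experiments and are independent of the rest. After a uniform relabeling, only the multiset of counts matters. It therefore suffices to compare the fingerprints on $L$.

Let $\mathrm{poi}(\lambda)$ be the probability mass function on $\mathbb N^h$ of independent Poisson variables with mean vector $\lambda$. For $v\ne0$, the expected fingerprints are
$$u_v=(1-\theta)\sum_{x\in L}\mathrm{poi}(sp_x)_v+\int\mathrm{poi}(y)_v\,d\sigma_p,$$
and the analogous $u'_v$ with $q$ and $\sigma_q$.

In either experiment the counts are independent across symbols, and
$$\sum_{v\ne0}\max_{x\in L}\Pr[N_x=v]\le\sum_{v\ne0}\frac{t^{-|v|}}{v!}+\frac{3\theta}t=O(1/t).$$
By Lemma 2, we may replace the fingerprints by independent Poisson variables with means $u$ and $u'$, at a cost of $O(1/t)$.

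Expand $\mathrm{poi}(\lambda)=\sum_j\lambda^j\Delta_j/j!$. Here $(\Delta_j)_v=(-1)^{|j-v|}\binom jv$ for $v\le j$, and it is $0$ otherwise, so $|\Delta_j|=2^{|j|}$. On $v\ne0$ we get $u-u'=E+G$, where
$$E=\sum_{j\ne0}\Big((1-\theta)e_jt^{-|j|}-\int y^jd\sigma\Big)\frac{\Delta_j}{j!},\qquad G=(1-\theta)\sum_{j\ne0}g_jt^{-|j|}\frac{\Delta_j}{j!}.$$
By the choice of $\sigma$, the terms of $E$ with $|j|\le d$ vanish. Hence
$$|E|\le2r\sum_{i>d}\frac{(2h)^i}{i!}\le2m\,2^{-d}.$$

Put $K_v=A_v(p,L)+A_v(q,L)$. By (C1), $K_j\le K_v$ whenever $j\ge v$. It follows that
$$|G_v|\le e^{h/t}\frac{t^{-|v|}}{v!}\sqrt{K_v},\qquad u_v+u'_v\ge(1-\theta)e^{-1/t}\frac{t^{-|v|}}{v!}K_v.$$
Now $(\sqrt{u_v}-\sqrt{u'_v})^2$ is at most both $|u_v-u'_v|$ and $(u_v-u'_v)^2/(u_v+u'_v)$. Use the first bound when $|E_v|\ge|G_v|$, and the second otherwise. This gives
$$\sum_{v\ne0}\big(\sqrt{u_v}-\sqrt{u'_v}\big)^2\le2|E|+O\Big(\sum_{v\ne0}\frac{t^{-|v|}}{v!}\Big)=O\big(m2^{-d}+1/t\big).$$
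The total variation distance between the two Poisson vectors is at most the square root of the left side. For large $C_2$, the two relabeled Poisson experiments are therefore within $0.05$ of each other.

Finally, list the observations in random order and keep the first $n$. The estimates leading to (4) show that $|\tilde p|\ge1/2$ with probability at least $0.99$. On that event, there are at least $s/4\ge n$ observations with probability at least $0.99$, because $s$ is large. Given $\tilde p$, $\pi$ and their number, the observations are independent samples from $\pi\bar p$. The same holds for $\tilde q$. The total error is at most $0.05+0.04<0.1$. ∎

## Appendix D. Proof of Lemma 8

Both $\tilde q$ and $\bar q$ are supported on the support of $q$. Let $\xi=\min\{1,\,2\,\big||\tilde q|-1\big|\}$. The normalization formula and (5) give
$$|\bar q_x-\tilde q_x|\le\xi\,(\tilde q_x+q_x),\qquad\mathbb E\xi^2\le4\sum_x\operatorname{Var}\tilde q_x\le8\theta/s.\tag{9}$$

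Let $P$ be the conditional density of $Z$ given $\tilde q$, with respect to a common dominating measure. Fix $x$ with $q_x>0$. Let $P^x$ and $\xi^x$ be the values of $P$ and $\xi$ after $\tilde q_x$ is reset to $q_x$. They are independent of $\tilde q_x$.

The reset changes $\xi$ by at most $2/s$. In the normalization formula, it changes $u$ by at most $4/s$ in $\ell_1$ and $|u|$ by at most $2/s$. So it moves $\bar q$ by at most $3/s$ in total variation.

Make this change for one sample at a time. By privacy, each step multiplies the probability of any event by at most $1+3(e^\varepsilon-1)/s$, and adds at most $3\delta/s$. After at most $s/4$ steps, the factor is at most $1+4\varepsilon$ and the additive term is at most $4\delta$. This holds in both directions, so pointwise
$$|P-P^x|\le4\varepsilon\min(P,P^x)+R,\qquad R\ge0,\qquad\int R\le8\delta.$$
In particular, $P\le5P^x+R$ and $P^x\le5P+R$.

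In the next two displays, expectations are over $\tilde q$, and $\mathcal E$ denotes a nonnegative function with integral $O(\delta q_x)$. By (5), $\mathbb E[(\tilde q_x-q_x)P^x]=0$. Therefore
$$\big|\mathbb E[(\tilde q_x-q_x)P]\big|\le8\varepsilon\theta q_x\,\mathbb EP^x+\mathcal E\le40\varepsilon\theta q_x\,\mathbb EP+\mathcal E.$$
By (9) and independence,
$$\mathbb E\big[|\bar q_x-\tilde q_x|P\big]\le10q_x\,\mathbb E\big[(\xi^x+2/s)P^x\big]+\mathcal E\le50q_x\,\mathbb E\big[(\xi+4/s)P\big]+\mathcal E.$$
Add these bounds and divide by $q_x\mathbb EP$. The ratio $w_x=\mathbb E[\bar q_x\mid Z]/q_x$ then satisfies
$$|w_x-1|\le V+U_x,\qquad V=50\big(\varepsilon\theta+4/s+\mathbb E[\xi\mid Z]\big),$$
where $U_x\ge0$ and $\mathbb EU_x=O(\delta)$.

The divergence equals $\sum_xq_x\varphi(w_x)$, with $\varphi(w)=w\log w-w+1$. If $U_x\le V$, then $\varphi(w_x)\le(w_x-1)^2\le4V^2$. Otherwise, since $w_x\le1/q_x$,
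$$\varphi(w_x)\le|w_x-1|\log(e/q_x)\le2U_x\log(e/q_x).$$
The expected divergence is therefore at most
$$4\,\mathbb EV^2+O(\delta)\sum_xq_x\log(e/q_x)=O\big(\varepsilon^2\theta^2+\theta/s+\delta\log2k\big),$$
where we used (9) and $\theta\ge1/s$. ∎
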